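# How much can traffic control raise the capacity of a scale-free network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the queueing model of De Martino, Dall'Asta, Bianconi and Marsili, in which packets perform random walks and loaded nodes refuse them. The network is the scale-free configuration model with $N$ nodes, degree exponent $\gamma>2$, minimum degree $\kappa$ and maximum degree $K\asymp N^{1/(\gamma-1)}$. No mean-field approximation is made. Without control, the largest stable load per node is of order $1/K$. We prove that the best protocol that is nondecreasing in the queue length and common to all nodes raises it to order $\min\{K^{-1/2},K^{\theta-1}\}$, where $\theta=(\gamma-2)(\kappa-1)$. For the threshold protocol, with $\theta\ge1$ and the threshold sent to infinity before $N$, we find up to constants both the stability line and the line at which an initially empty network starts to congest. We also find the order of the best capacity over all refusal rules that treat senders alike. Contrary to the mean-field prediction it vanishes as a power of $N$, and it is attained by a rule that ignores the queues. For $\gamma=\kappa=3$ the three capacities are of order $N^{-1/2}$, $N^{-1/4}$ and $N^{-1/6+o(1)}$.

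---

Routers protect themselves from overload by turning traffic away. Control mechanisms became a priority after the congestion collapses of the early Internet [1], and in schemes such as random early detection the probability of refusing a packet grows with the queue [2]. Refusal is a local remedy with a cost elsewhere, because the refused packet must wait or be sent again. It is therefore not obvious how much a whole network gains, least of all when its degrees are very unequal.

In statistical physics this became a question about a phase transition. Echenique et al. [3] saw in simulations that traffic-aware routing delays congestion but makes it abrupt. De Martino, Dall'Asta, Bianconi and Marsili [4,5] reproduced these effects in a minimal queueing model, which they analyzed in a mean-field approximation. They concluded that control helps only on heterogeneous networks. For $\gamma=3$ they found a critical load proportional to $N^{-1/2}$ without control, and one that tends to a positive constant when full nodes refuse every packet.

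Later work found corrections to the uncontrolled threshold on sparse graphs [6] and proposed degree-dependent refusal [7]. In related models, walks biased against hubs were found to carry more traffic [8], traps next to hubs were observed numerically [9], and cuts were used to bound the capacity of static routings [10]. We know of no rigorous determination of the controlled thresholds of [4] on scale-free networks.

In this Letter we determine them up to constant factors, under the assumptions stated in Theorems 1–3. Control does raise the capacity by a power of $N$ when $\kappa\ge2$, but it never makes the capacity independent of $N$. The proofs use three standard tools: monotone couplings [11,12], Jackson networks [13] and fluid limits [14].

Consider a finite multigraph with degrees $k_i\ge1$. Sums over $j\sim i$ run over the half-edges of $i$. Node $i$ holds $n_i$ packets and creates new ones at rate $p$. Each directed edge $i\to j$ has a Poisson clock of rate $1/k_i$, whose rings carry independent uniform marks $U\in[0,1]$. At a ring, if $n_i>0$ and $U\le a_j$, one packet leaves $i$. It is absorbed with probability $\mu\in(0,1)$, and otherwise joins the queue of $j$. The network starts empty, and we call it *stable* if the laws of $n(t)$ are tight.

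An *admission rule* is any predictable choice of the acceptance probabilities $a_j(t)$. It may depend on the node, on $p$, on the graph and on the whole history, but it is the same for all senders. A *protocol*, as in [4], is a rule $a_j=1-\eta(n_j)$ with one nondecreasing function $\eta$. We put
$$\bar\eta=\sup_n\eta(n),\qquad \beta=1-\bar\eta ,$$
and write $p_c$ for the supremum of the stable loads. Two protocols matter most:

- the *step* $\eta(n)=\bar\eta\,\mathbf 1\{n\ge n^*\}$, used in [4,5];
- the *ramp* $\eta(n)=\min\{\bar\eta,n/n^*\}$, in the spirit of [2].

Our network has degrees $k_i=\lfloor\kappa(N/i)^{1/(\gamma-1)}\rfloor$ for $1\le i\le N$, with $\gamma>2$ and an integer $\kappa\ge1$. We add one to $k_1$ if the sum is odd. Half-edges are paired uniformly, and loops and multiple edges are kept. Define
$$K=k_1,\qquad \theta=(\gamma-2)(\kappa-1),\qquad D_j=\min_{h\sim j}k_h,\qquad D=\max_jD_j .$$
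Thus $D$ is large when some node has only hubs as neighbors. We shall see that $D=N^{1/((\gamma-2)\kappa)+o(1)}$ if $\theta\ge1$, and $D\asymp K$ if $\theta<1$.

"With high probability" (whp) refers to the graph as $N\to\infty$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $\gamma,\kappa,\mu$ and on the exponent $\alpha$ where it appears.

**Theorem 1 (stability line).** *Let*
$$p^*=\min\Big\{\beta,\ \frac1{\beta K},\ K^{\theta-1}\Big\}.$$
*Whp the following hold for all $\bar\eta\in[0,1]$.*

*(i) Every protocol with supremum $\bar\eta$ has $p_c\le Cp^*$.*

*(ii) The ramp has $p_c\ge cp^*$ once $n^*$ is large enough, depending on the graph and on $\bar\eta$. If $\theta\ge1$, so does the step.*

*In particular, the supremum of $p_c$ over all protocols is $\asymp\min\{K^{-1/2},K^{\theta-1}\}$.*

An unstable network may still flow freely for a long time. To describe this we take the threshold to infinity first, as in the phase diagram of [4]. With $\mathcal N=\sum_in_i$, the order parameter of the step is
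$$\rho(p)=\lim_{T\to\infty}\ \lim_{n^*\to\infty}\frac{\mathbb E\,\mathcal N(Tn^*)}{pN\,Tn^*}.$$
We do not claim that these limits exist. Our bounds hold for upper and lower limits alike. Let $p_{\rm on}$ be the supremum of the loads at which the upper limit is zero.

**Theorem 2 (onset line and order parameter).** *Let $\theta\ge1$ and $\alpha>0$, and set*
$$\Phi(p)=\frac\beta N\sum_ik_i\mathbf 1\{\beta pk_i\ge1\}+\frac1N\#\{j:p^2D_j\ge1\}.$$
*Whp the step satisfies $c\,\Phi(cp)\le\rho(p)\le C\,\Phi(Cp)$ for all $\bar\eta\in[0,1]$ and all $p\le N^{-\alpha}$. Consequently*
$$p_{\rm on}\asymp\min\Big\{\frac1{\beta K},\ D^{-1/2}\Big\}.$$

**Theorem 3 (all admission rules).** *Let $\hat p=\min\{D^{-1/2},K^{\theta-1}\}$.*

*(i) Whp no admission rule is stable for $p\ge C\hat p$.*

*(ii) Whp the static rule $a_i=\min\{1,\mu/(2pk_i)\}$ is stable for $p\le c\hat p$.*

*(iii) For each fixed $p\in(0,1]$ there is $c_p>0$ such that, whp, every admission rule has $\mathbb E\mathcal N(t)\ge c_pNt$ for all $t\ge8/p$.*

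We begin with facts that hold on every graph. Under a protocol, common clocks and marks preserve the coordinatewise order $n\le n'$. Indeed, if a transfer $i\to j$ occurs only in $n'$, then $n_i=0<n_i'$. If it occurs only in $n$, then $n_j<n_j'$. Hence the law of $n(t)$ increases stochastically with $t$ and with $p$.

A protocol is unstable when $p>\beta$. To see this, choose $n_0$ with $1-\eta(n_0)<p$. While all queues are at least $n_0$, they dominate independent random walks with positive drift. With positive probability the network reaches such a state and all queues then grow forever. We call this *gridlock*.

Under any rule, $\mathcal N(t)$ is at most the number of packets created, so stability implies $\mathbb E\mathcal N(t)=o(t)$. In particular it requires $p\le1$. The next lemma gives the other obstructions. Write
$$s_h=\sum_{j\sim h}\frac1{k_j},\qquad \bar a_h=\frac1t\int_0^t\mathbb Ea_h(s)\,ds .$$

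**Lemma 1.** *Take any admission rule, $p\le1$ and $t\ge8/p$.*

*(a) If $a_h\ge\beta$ at all times, then $\mathbb En_h(t)/t\ge(1-\mu)\beta ps_h/8-1$.*

*(b) For each $L$ there are $c_L,C_L>0$ with the following property. Suppose that every neighbor $h$ of $j$ has $k_h\ge C_L/p^2$ and has at least $k_h/2$ distinct neighbors of degree at most $L$. Then either $\mathbb En_j(t)/t\ge p/2$, or some neighbor $h$ has $\mathbb En_h(t)/t\ge c_Lp^2k_h\ge1$.*

*Proof.* Packets are offered to $h$ at rate $O_h=\sum_{i\sim h}\mathbf 1\{n_i>0\}/k_i$, so
$$\mathbb En_h(t)\ge(1-\mu)\int_0^t\mathbb E[a_hO_h]\,ds-t. \tag{1}$$
Let $w_i(s)=1$ if the latest event among creations at $i$ and rings out of $i$ was a creation, and $w_i(s)=0$ otherwise. The $w_i$ are independent, and $w_i\le\mathbf 1\{n_i>0\}$. For $s\ge1$,
$$\mathbb Ew_i(s)=\frac p{1+p}\big(1-e^{-(1+p)s}\big)\ge\frac p4 .$$
This gives (a).

For (b), note that $\mathbb En_j(t)/t\ge p-\max_{h\sim j}\bar a_h$. So we may assume that some neighbor has $\bar a_h\ge p/2$. By Chernoff's bound, $O_h(s)\ge pk_h/(16L)$ with probability at least $1-e^{-pk_h/64}$ for $s\ge1$. Then (1) gives
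$$\frac{\mathbb En_h(t)}t\ge(1-\mu)\frac{pk_h}{16L}\Big(\bar a_h-\frac1t-e^{-pk_h/64}\Big)-1 .$$
For large $C_L$ the bracket is at least $p/4$, and (b) follows. ∎

On every graph, therefore, every protocol obeys the square-root bound
$$p_c\le\min\Big\{\beta,\frac8{(1-\mu)\beta\max_hs_h}\Big\}\le\Big(\frac8{(1-\mu)\max_hs_h}\Big)^{1/2}. \tag{2}$$

We now collect what is needed about the random graph. Fix $\alpha>0$, and let $M(x)=\#\{j:D_j\ge x\}$.

**Lemma 2.** *There is $C_1$ such that each of the following holds whp.*

*(a) Every node $i$ has at most $k_i/2+C_1$ half-edges leading to nodes of degree at least $N^{\alpha/3}$. In particular, $D_j\ge N^{\alpha/3}$ implies $k_j\le2C_1$.*

*(b) For all $h$ and all $x\ge N^{\alpha/3}$, at most $C(k_hx^{-\theta}+\log N)$ half-edges of $h$ lead to nodes with $D_j\ge x$.*

*(c) Given $r\ge1$ and $\delta>0$, for a suitable $L=L(r,\delta)$ every node $i$ with $k_i\ge\log^2N$ has at least $(1-\delta)k_i$ quiet neighbors. Here $j$ is quiet if exactly one edge joins it to $i$, and all nodes within distance $r$ of $j$ in the graph with $i$ deleted have degree at most $L$.*

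*(d) For a deterministic sequence $x\in[N^{\alpha/3},K]$, we have $M(x)\asymp Nx^{-(\gamma-2)\kappa}$ if this quantity tends to infinity, and $M(x)=0$ if it tends to zero.*

*Proof.* The fraction $\pi(x)$ of half-edges that belong to nodes of degree at least $x$ satisfies $\pi(x)\asymp x^{2-\gamma}$ for $1\le x\le K$. We expose the pairs one at a time. As long as $o(N)$ pairs are exposed, the next partner has degree at least $x$ with conditional probability at most $2\pi(x)$. Note that $K=o(N)$.

(a) Revealing the partners of $l$ given half-edges takes at least $l/2$ exposures. So node $i$ fails with probability at most $2^{k_i}(2\pi(N^{\alpha/3}))^{k_i/4+C_1/2}$. This is at most $N^{-2}$ for large $C_1$.

(b) By (a), it suffices to count distinct neighbors of degree at most $2C_1$. Each has one half-edge paired to $h$, and its first $\kappa-1$ other half-edges paired to nodes of degree at least $x$. The probability that $l$ such neighbors exist is thus at most $\Lambda^l/l!$, where
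$$\Lambda=2k_h(2\pi(x))^{\kappa-1}\le Ck_hx^{-\theta}.$$
For $l\ge e^2\Lambda+4\log N$ this is at most $N^{-4}$. Now sum over $h$ and integer $x\le K$.

(c) Choose constants $L_0,\dots,L_r$ successively so that $\sum_{t=0}^rL_0\cdots L_{t-1}\,2\pi(L_t)\le\delta/4$, and let $L=\max_tL_t$. From each still unpaired half-edge of $i$ in turn, explore breadth first to depth $r$, the first node having depth $0$. Abort on meeting a node seen before, or a node of degree at least $L_t$ at depth $t$.

Each exploration exposes $O(1)$ pairs, so the nodes of degree below $L$ seen so far hold $o(N)$ half-edges. The conditional probability of aborting is therefore at most $\delta/3$. A completed exploration gives a quiet neighbor, and an aborted one uses at most two half-edges of $i$. By Chernoff's bound, $i$ fails with probability at most $e^{-c_\delta k_i}=o(1/N)$.

(d) By (a), only nodes of degree at most $2C_1$ count. Each qualifies with probability $(1+o(1))\pi(x)^{k_j}$, and two of them qualify with $(1+o(1))$ times the product of their probabilities. A positive fraction of the nodes have degree $\kappa$. Markov's and Chebyshev's inequalities finish the proof. ∎

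Part (d) gives the size of $D$ announced above. For $\theta<1$ it also gives $M(k_\kappa)\asymp K^{1-\theta}$, where $k_\kappa\asymp K$ is the $\kappa$-th largest degree. Summing (b) over dyadic $x\le k_h$ gives
$$\sum_{j\sim h:\ D_j\ge N^{\alpha/3}}D_j\le Ck_h\,(K^{1-\theta}+\log N). \tag{3}$$
Let $L_*=L(1,1/2)$. Every node with $k_i\ge\log^2N$ has at least $k_i/2$ distinct neighbors of degree at most $L_*$, and so
$$s_i\ge k_i/(2L_*). \tag{4}$$
For Theorems 1 and 3 we fix $\alpha$ so small that $D\ge N^{3\alpha}$ whp. Then $p^*,\hat p\le N^{-\alpha}$.

*Proof of the negative statements.* Suppose first that $\theta<1$. The nodes with $D_j\ge k_\kappa$ can send only to nodes $1,\dots,\kappa$. Under any rule, the quantity
$$\sum_{h\le\kappa}n_h+(1-\mu)\sum_{j:\,D_j\ge k_\kappa}n_j$$
has drift at least $(1-\mu)pM(k_\kappa)-\kappa$. Stability therefore requires $p\le CK^{\theta-1}$. For $\theta\ge1$ this bound is trivial. Together with (2) and (4), it proves Theorem 1(i). Together with Lemma 1(b), applied to a node with $D_j=D$, it proves Theorem 3(i).

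For Theorem 3(iii), fix an integer $k>\max\{\kappa,C_\kappa/p^2\}$, with $C_\kappa$ from Lemma 1(b). Consider the nodes whose neighborhood of radius two is a tree, with all degrees equal to $k$ at distance one and to $\kappa$ at distance two. By local convergence of the configuration model [15], their fraction converges in probability to a positive constant. Lemma 1(b) applies to each of them, and each neighbor $h$ is shared by at most $k$ of them. This proves the claim.

For the lower bound in Theorem 2, Lemma 1(a) and (4) show that each node with $\beta pk_h\ge C$ contributes at least $c\beta pk_h$ to $\mathbb E\mathcal N(t)/t$. Next consider the nodes $j$ with $p^2D_j\ge C$. Each contributes $p/2$, or has a neighbor $h$ that contributes $cp^2k_h$. By Lemma 2(b), such an $h$ has at most $C(k_hp^{2\theta}+\log N)\le Cpk_h$ of these nodes as neighbors. So each $j$ accounts for at least $cp$. Hence $\mathbb E\mathcal N(t)\ge cpN\Phi(cp)\,t$ for $t\ge8/p$, uniformly in $n^*$. ∎

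The positive statements rest on a division of the nodes into three classes. Let $p\le N^{-\alpha}$ and $H=\varepsilon/p$, where $\varepsilon\le1$ is a constant.

- *Hubs* have degree at least $H$.
- *Trapped* nodes are non-hubs whose neighbors are all hubs. They have degree at most $2C_1$.
- *Core* nodes are the rest. A core node $i$ has $d_i\ge1$ half-edges leading to core nodes, and the others lead to hubs.

Creations and hubs feed a non-hub $i$ at rate at most
$$f_i=p+(1-\mu)\sum_{h\sim i,\ h\text{ hub}}\frac1{k_h}\le\frac{1+k_i}H .$$
The *reference network* is the core under the worst behavior of the hubs: they always send and never accept, while core nodes never refuse. It is a Jackson network, whose flux $y_i$ along each core edge out of $i$ solves
$$d_iy_i=f_i+(1-\mu)\sum_{j\sim i,\ j\text{ core}}y_j . \tag{5}$$
If all loads $k_iy_i$ are below one, it is ergodic, and its stationary queues are independent geometric variables with parameters $k_iy_i$ [13]. Define the throughput $\lambda_i=d_iy_i$ on the core, and $\lambda_j=f_j$ on trapped nodes.

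**Lemma 3.** *There are constants $C_0\ge2$ and $\varepsilon>0$ such that whp, for all $p\le N^{-\alpha}$ and all core nodes,*
$$y_i\le C_0/H,\qquad k_iy_i\le\mu/(4L_*).$$

*Proof.* Let $P$ be the simple random walk on the core. Then $y=\sum_{t\ge0}(1-\mu)^tP^t(f/d)$. Lemma 2(a) gives $k_i\le(2+2C_1)d_i$. This proves the first bound, with $C_0$ independent of $\varepsilon$. It also proves the second bound when $k_i<\log^2N$.

For larger $k_i$, use Lemma 2(c) with $\delta\le1/2$. It gives $f_i/d_i\le2p+2\delta/H$. Start the walk at a quiet neighbor $j$, and stop it at time $r$ or on hitting $i$. Before it stops, it visits only nodes with $f=p$. Therefore
$$y_j\le p/\mu+y_i+(1-\mu)^rC_0/H .$$
At most a fraction $\delta$ of the core edges of $i$ lead to other neighbors. Substituting in (5) yields
$$\mu Hy_i\le3\varepsilon/\mu+3C_0\delta+C_0(1-\mu)^r .$$
Since $k_i<H$, it suffices to take $r$ large and $\delta,\varepsilon$ small. ∎

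We keep this $\varepsilon$ for Theorems 1 and 2. Every non-hub then has $\lambda_j\le C_0k_j/H$, and every trapped node has $f_j\le C_2p$ for a constant $C_2$.

Lemma 3 controls the core only while none of its nodes refuses. Stability also requires recovery from arbitrary jams, in which the idle periods of one node are correlated with the refusals of the next. The next proof uses only inequalities that hold whatever these correlations are.

*Proof of Theorem 1(ii).* Let $\beta>0$ and $p\le cp^*$. Fix the graph, and suppose that the network is unstable for arbitrarily large $n^*$. The chain is then irreducible and not positive recurrent. So there is $t_0=t_0(n^*)$ with $\mathbb P(\max_in_i(t_0)\ge3n^*)\ge1/2$.

Put $X(t)=n(t_0+n^*t)/n^*$ for $0\le t\le1$. Consider $X(0)\in[0,\infty]^N$, the increments of $X$, and the integrals in rescaled time of
$$\mathbf 1\{n_i>0\},\qquad 1-\eta(n_i),\qquad \mathbf 1\{n_i>0\}(1-\eta(n_j))/k_i .$$
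The integrals are Lipschitz, and the martingale part of $X$ has variance $O(1/n^*)$. Along a subsequence, all these objects therefore converge jointly in law.

Call the limiting path $x$, and the derivatives of the three limiting integrals $u_i$, $a_i$ and $F_{ij}$. If $x_i=\infty$, then $\dot x_i$ means the derivative of the limiting increment. We have
$$\mathbb P(\max_ix_i(0)\ge3)\ge1/2. \tag{6}$$
With $\mathrm{out}_i=\sum_{j\sim i}F_{ij}$, the following hold almost everywhere in time and sample point:
$$\dot x_i=p+(1-\mu)\sum_{j\sim i}F_{ji}-\mathrm{out}_i,\qquad \frac{\beta u_i}{k_i}\le F_{ij}\le\frac{\min\{u_i,a_j\}}{k_i},\qquad a_i\ge\beta, \tag{7}$$
$$x_i>0\ \Rightarrow\ F_{ij}=\frac{a_j}{k_i},\qquad\quad x_j=0\ \Rightarrow\ a_j=1,\ \ F_{ij}=\frac{u_i}{k_i}. \tag{8}$$
For the step, $x_j<1$ implies $a_j=1$, while $x_j>1$ implies $a_j=\beta$ and $F_{ij}=\beta u_i/k_i$. For the ramp, $a_j=\max\{\beta,1-x_j\}$ and $F_{ij}=u_ia_j/k_i$. The inequalities in (7) hold before the limit. Each product formula holds because one of its two factors is locally constant or converges uniformly. Also, $\dot x_i=0$ almost everywhere on $\{x_i\in\{0,1\}\}$.

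Since the law of $n(t)$ increases with $t$, we have $\mathbb E[(X_i(1)-\ell)^+-(X_i(0)-\ell)^+]\ge0$. The bracket is a continuous function of $X_i(0)\in[0,\infty]$ and of the increment. It is bounded by the absolute value of the increment, which is uniformly integrable. Hence
$$\mathbb E\int_0^1\dot x_i\,\mathbf 1\{x_i>\ell\}\,dt\ge0\qquad\text{for all }i\text{ and all }\ell\ge0. \tag{9}$$
We apply (9) three times.

*First, $a_i\ge1/k_i$ almost everywhere.* Let $S=\{i:k_ia_i<1\}$. Its nodes have $x_i>0$. For an edge from $i\in S$ to $j\notin S$, (7) and (8) give
$$F_{ji}\le\frac{a_i}{k_j}<\frac1{k_ik_j}\le\frac{a_j}{k_i}=F_{ij}.$$
So the nodes of $S$ together receive no more flux than they send, and
$$\sum_{i\in S}\dot x_i\le\sum_{i\in S}(p-\mu\,\mathrm{out}_i)\le-(\mu\beta-p)|S| .$$
Almost everywhere, the left side equals $\sum_{i:\beta k_i<1}\dot x_i\mathbf 1\{x_i>\ell_i\}$, where $\ell_i=1$ for the step and $\ell_i=1-1/k_i$ for the ramp. Since $p<\mu\beta$, (9) forces $S=\emptyset$ almost everywhere. It follows that
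$$x_j>0\ \Rightarrow\ \mathrm{out}_j\ge\max\{\beta,s_j/k_j\}. \tag{10}$$

*Second, $x_j=0$ almost everywhere for every non-hub.* Let $J$ be the set of non-hubs with $x_j>0$, and $Z$ the set of core nodes with $x_i=0$. For $i\in Z$, put $v_i=u_i/k_i$ and $e_i=(v_i-y_i)^+$. Let $d_i^Z$ and $d_i^J$ count the half-edges of $i$ leading to $Z$ and to $J$. We claim that
$$d_i^Ze_i+\sum_{j\sim i,\,j\in J}F_{ij}\le d_i^Jy_i+(1-\mu)\Big[\sum_{j\sim i,\,j\in Z}e_j+\sum_{j\sim i,\,j\in J}F_{ji}\Big].$$
If $v_i\le y_i$, this follows from $F_{ij}\le v_i$. If $v_i>y_i$, it follows by subtracting (5) from the equation $\dot x_i=0$, because $F_{ij}=v_i$ for $j\in Z$.

Sum the claim over $Z$. The terms containing $e$ can then be dropped, since their total on the left is at least their total on the right. Writing $F(A,B)$ for the total flux from $A$ to $B$, we obtain
$$F(Z,J)\le\sum_{i\in Z}d_i^Jy_i+F(J,Z).$$
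Now use (5) and $F(J,Z)+F(J,J)\le\sum_J\mathrm{out}_j$:
$$\sum_{j\in J}\dot x_j\le\sum_{j\in J}(f_j-\mathrm{out}_j)+(1-\mu)\big[F(Z,J)+F(J,J)\big]\le\sum_{j\in J}(\lambda_j-\mu\,\mathrm{out}_j).$$
By (10), every term on the right is negative:

- If $k_j\ge\log^2N$, then $\lambda_j\le\mu/(4L_*)$ by Lemma 3, and $\mathrm{out}_j\ge1/(2L_*)$ by (4).
- If $k_j<\log^2N$ and $D_j<\sqrt H$, then $\lambda_j\le C_0\log^2N/H$, while $\mathrm{out}_j\ge1/(\sqrt H\log^2N)$.
- If $D_j\ge\sqrt H$, then $k_j\le2C_1$ by Lemma 2(a), so $\lambda_j\le Cp<\mu\beta$.

By (9) with $\ell=0$, the set $J$ is empty almost everywhere.

*Third, $x_h\le1$ almost everywhere for every hub.* On the core, $v$ now satisfies (5) with "$\le$" in place of "$=$", so $v\le y$. Trapped nodes have $\mathrm{out}_j\le f_j\le C_2p$. A hub with $x_h>0$ has $\mathrm{out}_h\ge1/2$, because at least half of its edges lead to non-hubs. The traffic offered to it obeys
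$$\sum_{j\sim h}\frac{u_j}{k_j}\le\frac{C_0k_h}H+\sum_{j\sim h,\ j\text{ trapped}}u_j . \tag{11}$$

Take the step with $\theta\ge1$. Trapped nodes have $\beta u_j\le\mathrm{out}_j\le C_2p$. On $\{x_h>1\}$, (11) and Lemma 2(b) give
$$\dot x_h\le-\tfrac12+p+C\beta pK+Cp\,(pK+\log N).$$
This is negative, because $\beta pK\le c$ and $p^2K\le c^2$. By (9), $x_h\le1$ almost everywhere.

Now take the ramp with any $\theta$, and suppose that hubs exist. Let $Y$ be the largest essential supremum of $1/(k_ha_h)$ among them, attained at the hub $h$. A trapped node $j$ has a neighbor that accepts with probability at least $1/(D_jY)$, so $u_j\le CpD_jY$.

Suppose that $HY>10C_0$. The set on which $k_ha_h<2/Y$ has positive measure, and it has the form $\{x_h>\ell\}$ with $\ell>0$. On this set, (11) and (3) give
$$\dot x_h\le-\tfrac12+p+\frac{2C_0}{HY}+Cp\,(K^{1-\theta}+\log N)<0,$$
which contradicts (9). Hence every hub has $a_h\ge H/(10C_0K)>\beta$, and so $x_h<1$, almost everywhere.

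In both cases, continuity of the paths gives $\max_ix_i(0)\le1$ almost surely. This contradicts (6). ∎

Starting from the empty state, the condition $p\le c\beta$ is no longer needed, because the core does not jam on the time scale $n^*$.

*Proof of the upper bound in Theorem 2.* Run the reference network $m$ from its stationary law, with the same clocks as $n$. Then $n\le m$ on the core until some $m_i$ reaches $n^*$. The loads are at most $1/4$, so the probability that this happens before time $Tn^*$ tends to zero as $n^*\to\infty$. We work up to that stopping time, before which core nodes accept every packet.

A trapped queue $n_j$ is dominated by an M/M/1 queue $m_j$ with arrival rate $f_j$, served at the rings with $U\le\beta$. This queue is busy for a fraction $\min\{1,f_j/\beta\}$ of the time. Put $m=\infty$ on hubs, and
$$\hat O_h=\sum_{j\sim h}\mathbf 1\{m_j>0\}/k_j\ \ge\ O_h .$$

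We use the following consequence of Doob's inequality. Let $W$ be a function of the queues with bounded jumps. Let $g(t)$ be a bounded process that does not depend on $n^*$ and has almost sure time average $\bar g$. On any interval $[s,t]\subset[0,Tn^*]$ where the drift of $W$ is at most $g$,
$$W(t)-W(s)\le\bar g\,(t-s)+o(n^*). \tag{12}$$
The error is uniform in $s$ and $t$, in probability.

Consider a hub $h$. Since $\theta\ge1$ forces $\kappa\ge2$, its quiet neighbors belong to the core. So while $n_h\ge n^*$, the drift of $n_h$ is at most $g=p+\beta\hat O_h-1/2$. By Lemmas 2(b) and 3,
$$\bar g\le-\tfrac12+p+C\beta pk_h+C\min\{\beta,C_2p\}(pk_h+\log N)\le-\tfrac14+C\beta pk_h .$$
Apply (12) from the last time at which $n_h\le n^*$. This gives
$$n_h(t)\le n^*+\big(C\beta pk_h-\tfrac14\big)^+t+o(n^*). \tag{13}$$

A trapped queue grows at rate at most $f_j\le C_2p$, and it is $o(n^*)$ if $\beta\ge f_j$. We show that it is also $o(n^*)$ if $\beta<f_j$ and $p^2D_j\le c$. Let $h$ be a neighbor of $j$ of degree $D_j$. Then $\beta pk_h\le C_2c$, so (13) gives $(n_h-n^*)^+=o(n^*)$ for small $c$. Set
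$$W=n_j+\sigma\,(n_h-n^*+1)^+,\qquad\sigma=8C_2p .$$
While $n_j\ge1$, the drift of $W$ is at most
$$\begin{cases}C_2p+\sigma\,(p+\beta\hat O_h-\tfrac12)&\text{if }n_h\ge n^*,\\[2pt] C_2p-1/k_j+\sigma\,(p+\hat O_h)&\text{if }n_h<n^*.\end{cases}$$
For a small constant $b$, both expressions are at most $-C_2p$ whenever $\hat O_h\le b/p$. They are always at most $C/p$, since $\hat O_h\le k_h\le c/p^2$.

Choose $c$ small in terms of $b$. Hubs and trapped nodes contribute at most $C(pk_h+\log N)\le b/(2p)$ to $\hat O_h$. The core contributes a sum of independent $[0,1]$-valued variables, with mean at most $C_0k_h/H\le b/(20p)$. This sum exceeds $b/(2p)$ with probability at most $e^{-b/(2p)}$. By ergodicity, the drift of $W$ is bounded by a process with time average at most
$$-C_2p+(C/p)\,e^{-b/(2p)}<0 .$$
Applying (12) from the last time at which $n_j=0$ gives $n_j=o(n^*)$.

Summing over all nodes, we find
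$$\mathcal N(Tn^*)\le Nn^*+CpN\Phi(Cp)\,Tn^*+o(n^*)$$
in probability. The bound passes to expectations by uniform integrability, so $\rho\le C\Phi(Cp)$.

Finally, $\Phi(p)=0$ exactly when $\beta pK<1$ and $p^2D<1$. Since $p\rho(p)$ is nondecreasing, taking $\alpha$ small gives the formula for $p_{\rm on}$. ∎

*Proof of Theorem 3(ii).* Use the three classes with $H=\mu/(2p)$, so that $a_i=\min\{1,H/k_i\}$. A static rule defines a Jackson network. It is stable if its traffic equations have a supersolution whose loads are all below one. Writing the loads as $k_ia_iz_i$, the supersolution condition is
$$a_i\sum_{j\sim i}a_j\big(z_i-(1-\mu)z_j\big)\ge p. \tag{14}$$
Take $z_i=p/\mu$ on hubs and core nodes, and $z_j=p/\mu+pD_j/H$ on trapped nodes.

At a core node, one core edge already contributes $p$ to (14). At a trapped node, the edge to the neighbor of degree $D_j$ contributes at least $p$. In both cases the other terms are nonnegative. At a hub, (3) bounds the left side from below by
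$$\mu/4-Cp\,(K^{1-\theta}+\log N)\ge p .$$
The loads are at most $1/2$ on hubs and core nodes, and at most $C(p+p^2D)<1$ on trapped nodes. ∎

We can now read off the phase diagram of the step for $\theta\ge1$. While $1-\bar\eta\gtrsim K^{-1/2}$, the two lines $p_c$ and $p_{\rm on}$ agree up to a constant factor and rise like $1/((1-\bar\eta)K)$. For stronger control they separate. The stability line falls like $1-\bar\eta$, while the onset line continues until it levels off at $D^{-1/2}$. For $1-\bar\eta<p<p_{\rm on}$ there is hysteresis: an empty start gives $\rho=0$, while a start with all queues at $2n^*$ remains in gridlock with probability tending to one as $n^*\to\infty$.

For $\gamma=\kappa=3$, the values used in [4], the results are as follows.

| Control | Critical load |
|---|---|
| None, or a step with fixed $\bar\eta<1$ and large $n^*$ | $\asymp N^{-1/2}$ |
| Best protocol, attained at $1-\bar\eta\asymp N^{-1/4}$ | $\asymp N^{-1/4}$ |
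| Step with $\bar\eta=1$, onset from the empty state (here $p_c=0$) | $N^{-1/6+o(1)}$ |
| Best admission rule of any kind | $N^{-1/6+o(1)}$ |

The ensemble calculation of [4] lets every node see the average refusal probability, which removes the trapped nodes. Their effect is also easy to miss numerically. By Theorem 2 and Lemma 2(d), when $p$ is well above the onset and at most $N^{-\alpha}$,
$$\rho\asymp p^{\gamma-2}\ \text{ for fixed }\bar\eta<1,\qquad\qquad\rho\asymp p^{2(\gamma-2)\kappa}\ \text{ for }\bar\eta=1 .$$
For $\gamma=\kappa=3$ the second exponent is six. Theorem 3(iii) shows that $\rho$ nevertheless stays bounded away from zero at every fixed load as $N\to\infty$.

In conclusion, when $\theta\ge1/2$ a common queue-based protocol can replace the capacity $1/K$ by its square root, and can do no better. Stronger control leads to gridlock at lower loads. When $\theta>1$, a rule that uses only the degrees and the load outperforms every such protocol by a power of $N$.

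We have not identified the constants, bounded the threshold $n^*$ needed in Theorem 1(ii), or settled the step when $\theta<1$. Schemes in which the sender chooses its target by queue length, such as those of [3] and [16], are not admission rules, and our bounds do not apply to them.

---

[1] V. Jacobson, Proc. ACM SIGCOMM, 314 (1988).

[2] S. Floyd and V. Jacobson, IEEE/ACM Trans. Netw. **1**, 397 (1993).

[3] P. Echenique, J. Gómez-Gardeñes and Y. Moreno, Europhys. Lett. **71**, 325 (2005).

[4] D. De Martino, L. Dall'Asta, G. Bianconi and M. Marsili, *Congestion phenomena on complex networks*, arXiv:0808.0584.

[5] D. De Martino, L. Dall'Asta, G. Bianconi and M. Marsili, *A minimal model for congestion phenomena on complex networks*, arXiv:0906.3945.

[6] N. Barankai, A. Fekete and G. Vattay, arXiv:1209.1476.

[7] S. Meloni and J. Gómez-Gardeñes, arXiv:1010.0711.

[8] W.-X. Wang et al., Phys. Rev. E **73**, 026111 (2006); A. Fronczak and P. Fronczak, Phys. Rev. E **80**, 016107 (2009).

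[9] B. Danila et al., arXiv:cond-mat/0603861.

[10] S. Sreenivasan, R. Cohen, E. López, Z. Toroczkai and H. E. Stanley, Phys. Rev. E **75**, 036105 (2007).

[11] R. M. Loynes, Proc. Cambridge Philos. Soc. **58**, 497 (1962).

[12] C. Cocozza-Thivent, Z. Wahrsch. Verw. Gebiete **70**, 509 (1985).

[13] J. R. Jackson, Oper. Res. **5**, 518 (1957).

[14] A. N. Rybko and A. L. Stolyar, Probl. Inf. Transm. **28**, 199 (1992); J. G. Dai, Ann. Appl. Probab. **5**, 49 (1995).

[15] R. van der Hofstad, *Random Graphs and Complex Networks*, Vol. 2 (Cambridge University Press, 2024), Ch. 4.

[16] L. Tassiulas and A. Ephremides, IEEE Trans. Autom. Control **37**, 1936 (1992).
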